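# THE SHAPE OF AN ENVELOPE AT A CONTACT POINT OF FINITE ORDER AND THE LEAST DIMENSION OF THE INDEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the second-order directional derivative of $S(x)=\max_{t\in T}f(x(t),t)$ on the span of $n$ directions. Assume that $T$ is a ball in $\mathbb R^d$, that the data are smooth, that the maximum is attained at a single interior point with contact of finite order, and that the upper second-order derivative is finite on the span. The envelope term is then the squared support function of a compact convex set $K\ni0$. For each $d$ we determine exactly which sets $K$ occur, and we realize them by one-sided state constraints with polynomial data. A set $K$ occurs for some $d$ if and only if it is semialgebraic. The least such $d$ is $e+1$ or $e+2$, where $e$ is the dimension of the set of extreme points of $K$. For the unit ball of $\ell^{2k}$ in $\mathbb R^n$, with integers $k\ge1$ and $n\ge2$, it is $n$ if $2k\le n+1$ and $n+1$ otherwise.

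## 1. Introduction

An inequality state constraint $f(x(t),t)\le0$ on a compact metric space $T$ can be written as $S(x)\le0$, where

$$S(x):=\max_{t\in T}f(x(t),t).\tag{1.1}$$

Kawasaki (1997) expressed the upper second-order directional derivative of $S$ through a Hessian term and an envelope term. The Hessian term vanishes for the one-sided constraint

$$x(t)\ge a(t),\quad t\in T,\tag{1.2}$$

where $f(x,t)=a(t)-x$. He showed that the envelope term is nevertheless present. If $T$ is connected and a feasible $\bar x$ touches $a$ without coinciding with it, then $y=-2\sqrt{\bar x-a}$ gives $S(\bar x+\varepsilon y)=\varepsilon^2$ for small $\varepsilon\ge0$.

That theorem concerns one direction and one shape. We ask which shapes can be formed in several directions at once. For instance, on the unit ball of $\mathbb R^3$ take $a=0$ and

$$\bar x(t)=t_0^{10}+(t_1^4+t_2^4-t_0^4)^2,\qquad y_i(t)=-2t_0^4t_i\quad(i=1,2).$$

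Then

$$S\big(\bar x+\varepsilon(\xi_1y_1+\xi_2y_2)\big)=\varepsilon^2\big(|\xi_1|^{4/3}+|\xi_2|^{4/3}\big)^{3/2}+o(\varepsilon^2).\tag{1.3}$$

We will see that $C^\infty$ data on an interval can also produce (1.3), whereas analytic data on a disc with a single interior contact point cannot.

Our first aim is to find all possible shapes. With continuous directions, the squared support function of any compact convex set $K\ni0$ occurs at every $\bar x$ covered by Kawasaki's theorem (Theorem 2.2). The answer changes for smooth data in $d\ge2$ variables with a single interior contact point of finite order and finite second-order derivatives. Then $K$ occurs exactly when it is the closed convex hull of $0$ and a semialgebraic family, with at most $d-2$ parameters, of curves $p(\tau)/\sqrt{q(\tau)}$ with polynomial $p$ and $q$ (Theorem 4.2).

Our second aim is to find the least $d$ for a given shape under the same assumptions. We determine it to within one in general (Corollary 4.3), and exactly for convex bodies defined by nonsingular positive forms (Theorem 5.3).

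Second-order derivatives of max-type functions have a long history. For nondegenerate maximizers see Wetterling (1970) and Hettich and Jongen (1978); in our setting $K$ is then an ellipsoid. For more general formulae and the related tangent sets, see Shapiro (1985), Kawasaki (1988), Cominetti and Penot (1997), Bonnans and Shapiro (2000), and Christof and Wachsmuth (2018). These works compute second-order objects from given data. We know of no earlier description of their possible values at a degenerate contact in a given dimension.

Our tools come from algebraic geometry. Limits of real rational functions are studied by Delage, Fichou and Patel (2024) and by Dinh, Guo, Nguyen and Pham (2026). Theorem 3.1 is an elementary real counterpart of the ruledness of exceptional divisors, due to Abhyankar (1956). Its proof rescales lines, as Jelonek and Lasoń (2014) do for non-properness sets. The construction in Section 4 is similar in spirit to the realization of tangent cones by Ferrarotti, Fortuna and Wilson (2000). Its main feature is that it uses no additional variable, so that it matches Theorem 3.1. In Section 5 we use the real rational curves of Kollár (1999).

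## 2. Second-order expansion

Fix $\bar x$ and directions $y_1,\dots,y_n$, and put $y_\xi:=\sum\xi_iy_i$ for $\xi\in\mathbb R^n$. As in Kawasaki (1997), let

$$\overline S''(\bar x;y):=\limsup_{\varepsilon\to+0}\frac{S(\bar x+\varepsilon y)-S(\bar x)-\varepsilon S'(\bar x;y)}{\varepsilon^2}.\tag{2.1}$$

We write $S''$ when the limit exists. The support function of $K$ is $h_K(\xi):=\max_{z\in K}\xi\cdot z$.

We call the data *admissible of dimension $d$* if $T\subset\mathbb R^d$ is a closed ball with $0$ in its interior, the functions $f,\bar x,y_i$ are $C^\infty$, and the following hold.

**(A1)** The function $u(t):=S(\bar x)-f(\bar x(t),t)$ satisfies $u(0)=0$ and $u(t)\ge c|t|^\kappa$ on $T$, for some $c>0$ and some positive integer $\kappa$.

**(A2)** $\overline S''(\bar x;y_\xi)<+\infty$ for every $\xi\in\mathbb R^n$.

By the Łojasiewicz inequality, (A1) holds whenever the data are real analytic and $0$ is the only maximizer. Define $v=(v_1,\dots,v_n)$ and a symmetric matrix $A$ by

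$$2v_i(t):=f_x(\bar x(t),t)y_i(t)-f_x(\bar x(0),0)y_i(0),\qquad 2\xi^TA\xi:=y_\xi(0)^Tf_{xx}(\bar x(0),0)y_\xi(0).$$

For (1.2) we have $A=0$. Let $L$ be the set of limit points of $\psi(t):=v(t)/\sqrt{u(t)}$ as $t\to0$. We call

$$K:=\operatorname{conv}(L\cup\{0\})$$

the *envelope body* of the data. It may have empty interior.

We use basic semialgebraic geometry from Bochnak, Coste and Roy (1998), in particular the following facts. A Nash map is an analytic semialgebraic map.

**(S1)** $\dim(\overline Z\setminus Z)<\dim Z$ for every nonempty semialgebraic set $Z$ (Proposition 2.8.13).

**(S2)** A semialgebraic set of dimension at most $l$ is a finite union of images of Nash maps defined on $(0,1)^l$ (Proposition 2.9.10, with dummy variables added).

**(S3)** If $g$ and $G$ are continuous semialgebraic functions on $\mathbb R^M$ and $g$ vanishes wherever $G$ does, then $|g(s)|^\nu\le C|G(s)|(1+|s|^2)^m$ for some $C>0$ and positive integers $\nu,m$ (Theorem 2.6.6 and Proposition 2.6.2).

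The formula for the upper limit in the next theorem is a special case of Theorem 3.1 of Kawasaki (1997). We give a direct proof.

**THEOREM 2.1.** *For smooth data satisfying (A1), condition (A2) holds if and only if $\psi$ is bounded. In that case*

$$S''(\bar x;y_\xi)=\xi^TA\xi+h_K(\xi)^2.\tag{2.2}$$

*Moreover, $L$ is unchanged when $u$ and $v$ are replaced by their Taylor polynomials of degree $\kappa$, and $L$ is semialgebraic of dimension at most $d-1$.*

PROOF. By (A1), the Taylor polynomials satisfy $u-\tilde u=o(u)$ and $v-\tilde v=o(\sqrt u)$. Hence $\psi$ and $\tilde v/\sqrt{\tilde u}$ have the same finite limits along sequences tending to $0$. Applying (S1) to the graph of $\tilde v/\sqrt{\tilde u}$, we get the last assertion. By the curve selection lemma, each $z\in L$ is also the limit of $\psi$ along a continuous path tending to $0$.

By Theorem 2.2 of Kawasaki (1997), $S'(\bar x;y_\xi)=f_x(\bar x(0),0)y_\xi(0)$. So the quotient in (2.1) is the maximum over $t$ of

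$$\frac{2\varepsilon\,\xi\cdot v(t)-u(t)}{\varepsilon^2}+\xi^TA\xi+O(|t|+\varepsilon).\tag{2.3}$$

If $\psi$ is unbounded, then $\xi\cdot\psi(t_j)\to+\infty$ for some $\xi$ and some $t_j\to0$. Taking $\varepsilon=\sqrt{u(t_j)}$, we see that (A2) fails.

Let $\psi$ be bounded. The first term of (2.3) vanishes at $t=0$ and is at most $\max\{\xi\cdot\psi(t),0\}^2$ elsewhere. The maximizers tend to $0$ as $\varepsilon\to+0$, so the upper limit is at most the right side of (2.2).

For the lower limit, take $t=0$ if $h_K(\xi)=0$. Otherwise choose $z\in L$ with $\xi\cdot z=h_K(\xi)$ and a path along which $\psi\to z$. For small $\varepsilon$, this path contains a point with $\sqrt{u(t)}=\varepsilon h_K(\xi)$. At that point (2.3) equals $h_K(\xi)^2+\xi^TA\xi+o(1)$. ∎

Without the assumption of finite order, Kawasaki's envelope theorem extends to every shape.

**THEOREM 2.2.** *Consider (1.2) on a connected compact metric space $T$. Let $\bar x-a$ be continuous and nonnegative, with a zero, but not identically zero. For every compact convex $K\subset\mathbb R^n$ containing $0$, there are $y_1,\dots,y_n\in C(T)$ such that*

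$$S(\bar x+\varepsilon y_\xi)=\varepsilon^2h_K(\xi)^2+o(\varepsilon^2)\quad\text{as }\varepsilon\to+0,\text{ for every }\xi.$$

*If $T=[-1,1]$ and $\bar x(t)-a(t)=e^{-2/t^2}$, then the $y_i$ can be chosen $C^\infty$.*

PROOF. Choose a $C^\infty$ map $\Gamma:[0,\infty)\to K$ whose derivatives have polynomial growth, such that $\Gamma([j,j+1])$ is $1/j$-dense in $K$ for $j\ge1$. To obtain it, travel during $[j,j+1]$ from $0$ to each of the $O(j^n)$ points of a net and back, using a rescaled fixed bump function.

Put $\rho:=\sqrt{\bar x-a}$ and $(y_1,\dots,y_n):=-2\rho\,\Gamma(\log^2\rho)$, with value $0$ where $\rho=0$. The range of $\rho$ is an interval $[0,\rho_1]$ with $\rho_1>0$. Thus

$$0\le S(\bar x+\varepsilon y_\xi)=\sup_{0<\rho\le\rho_1}\{2\varepsilon\rho\,\xi\cdot\Gamma(\log^2\rho)-\rho^2\}\le\varepsilon^2h_K(\xi)^2 .$$

If $h:=h_K(\xi)>0$, let $j$ be the integer part of $\log^2(\varepsilon h)$. There is $\rho<1$ with $\log^2\rho\in[j,j+1]$ and $\xi\cdot\Gamma(\log^2\rho)\ge h-|\xi|/j$. Since $\rho/(\varepsilon h)\to1$ as $\varepsilon\to+0$, the expansion follows. In the last case the directions are the components of $-2e^{-1/t^2}\Gamma(t^{-4})$, which is $C^\infty$. ∎

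## 3. Curves in the limit set

By a *curve* we mean a pair $(p,q)$ with $p\in\mathbb R[\tau]^n$ and $q\in\mathbb R[\tau]$, where $q\ge0$ on $\mathbb R$ and $q\not\equiv0$. Its *trace* is

$$\{p(\tau)/\sqrt{q(\tau)}\ ;\ \tau\in\mathbb R,\ q(\tau)>0\},$$

which may be a single point.

An *$l$-parameter family* is a nonempty set $F$ of curves of bounded degree whose coefficient vectors form a semialgebraic set of dimension at most $l$. The union of its traces is denoted by $\Sigma(F)$. We say that $F$ *generates* the closed convex hull of $\Sigma(F)\cup\{0\}$. The Euclidean norm of the coefficient vector of $q$ is denoted by $\|q\|$.

**THEOREM 3.1.** *For admissible data of dimension $d\ge2$, there is a $(d-2)$-parameter family $F$ with $L=\overline{\Sigma(F)}$.*

PROOF. By Theorem 2.1 we may take $u$ and $v$ to be polynomials and work near $0$. Write $t=(s,t')\in\mathbb R\times\mathbb R^{d-1}$. Choose $\delta,C>0$ such that

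$$u(t)>0,\quad |v(t)|^2\le Cu(t)\qquad\text{for }|s|\le2\delta,\ |t'|\le\delta,\ t\ne0,\tag{3.1}$$

and such that $0$ is the only complex root of $u(\cdot,0)$ of modulus at most $\delta$.

For $0<|t'|\le\delta$, call a complex root of $u(\cdot,t')$ *small* if its modulus is at most $\delta$. Small roots are non-real, and they tend to $0$ as $t'\to0$. By Hurwitz's theorem they exist when $t'$ is near $0$. For two distinct small roots $\alpha,\beta$, put

$$p(\tau):=\gamma\,v(\operatorname{Re}\alpha+|\alpha-\beta|\tau,\,t'),\qquad q(\tau):=\gamma^2u(\operatorname{Re}\alpha+|\alpha-\beta|\tau,\,t'),\tag{3.2}$$

where $\gamma>0$ is chosen so that $\|q\|=1$.

The set $Z$ of all these triples $(t',p,q)$ is semialgebraic and has finite fibres over $t'$. Hence $\dim Z\le d-1$. By (S1), the set

$$F:=\{(p,q)\ ;\ (0,p,q)\in\overline Z\}$$

has dimension at most $d-2$. For fixed $\tau$, the argument of $u$ and $v$ in (3.2) tends to $0$ with $t'$. So every member of $F$ is a curve whose trace lies in the closed set $L$.

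Conversely, let $z\in L$. Choose $(s_j,t_j')\to0$ with $\psi(s_j,t_j')\to z$. By continuity we may assume $t_j'\ne0$. Let $\alpha_j$ be a root of $u(\cdot,t_j')$ nearest to $s_j$, and put $\rho_j:=|s_j-\alpha_j|$. Then $\alpha_j\to0$ and $0<\rho_j\to0$. We pass to subsequences freely below.

We may assume that $u(\cdot,t'_j)$ has constant degree. We may also number its roots $\alpha_j^i$, with multiplicity, so that $|\alpha_j^i-\alpha_j|/\rho_j$ is bounded for $i\le m$ and tends to infinity for $i>m$. Since $|\bar\alpha_j-\alpha_j|\le2\rho_j$, both $\alpha_j$ and $\bar\alpha_j$ are among the first $m$ roots. Let $\beta_j$ be one of these $m$ roots farthest from $\alpha_j$. It is small and different from $\alpha_j$.

Let $(p_j,q_j)$ be the corresponding pair (3.2), and put

$$\tau_j:=\frac{s_j-\operatorname{Re}\alpha_j}{|\alpha_j-\beta_j|},\qquad\mu_j:=\frac{\rho_j}{|\alpha_j-\beta_j|}.$$

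Then $p_j(\tau_j)/\sqrt{q_j(\tau_j)}\to z$. The number $\mu_j$ is the distance from $\tau_j$ to the roots of $q_j$. It is bounded away from $0$, and $\mu_j-\frac12\le|\tau_j|\le\mu_j$. Furthermore,

$$q_j(\tau)=c_j\prod_{i\le m}(\tau-\zeta_j^i)\prod_{i>m}(1-\tau/\zeta_j^i),\tag{3.3}$$

where $|\zeta_j^i|\le3/2$ for $i\le m$ and $|\zeta_j^i|/\mu_j\to\infty$ for $i>m$. By (3.1),

$$|p_j(\tau)|^2\le Cq_j(\tau)\qquad\text{for }|\tau|\le\delta\mu_j/\rho_j.\tag{3.4}$$

Hence we may assume that $(p_j,q_j)\to(p,q)\in F$ and $c_j\to c$. The polynomial $q$ has degree $m$ and leading coefficient $c$. Since $|p|^2\le Cq$ on $\mathbb R$, the number $m$ is even, $c>0$, and $\deg p\le m/2$.

If $\mu_j$ is bounded, we may assume $\tau_j\to\tau_*$. Then $q(\tau_*)\ne0$ by (3.3), and $z$ lies on the trace of $(p,q)$.

Otherwise we may assume $\mu_j\to\infty$ and $\tau_j/\mu_j\to\sigma\in\{1,-1\}$. By (3.3),

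$$\mu_j^{-m}q_j(\mu_j\tau)\to c\tau^m.$$

By (3.4), we may assume that $\mu_j^{-m/2}p_j(\mu_j\tau)$ converges to a polynomial $\tilde p$ with $|\tilde p(\tau)|^2\le Cc\tau^m$ on $\mathbb R$. This forces $\tilde p=b\tau^{m/2}$. The rescaling does not change the coefficient of $\tau^{m/2}$, so $b$ is also the coefficient of $\tau^{m/2}$ in $p$. Therefore

$$z=\frac{\sigma^{m/2}b}{\sqrt c}=\lim_{\tau\to\sigma\infty}\frac{p(\tau)}{\sqrt{q(\tau)}}\in\overline{\Sigma(F)}.\qquad∎$$

The case $d=1$ is elementary. There $u=ct^{2m}+o(t^{2m})$ and $v=bt^m+o(t^m)$, so $K$ is a segment $[0,z]$ or $[-z,z]$. Both occur for (1.2), with $(u,v)=(t^4,zt^2)$ and $(t^2,zt)$, respectively.

## 4. Construction

To reverse Theorem 3.1, we must encode a semialgebraic family without spending variables on its defining inequalities. The following form of the primitive element theorem does this.

**LEMMA 4.1.** *Let $F\subset\mathbb R^M$ be a nonempty semialgebraic set of dimension at most $l$. There are polynomials $G,\Delta$ on $\mathbb R^{l+1}$ and a polynomial map $B:\mathbb R^{l+1}\to\mathbb R^M$ such that $\nabla G\ne0$ on*

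$$Y:=\{\eta\ ;\ G(\eta)=0,\ \Delta(\eta)\ne0\},$$

*and $B/\Delta$ maps $Y$ onto a dense subset of $F$.*

PROOF. Membership in $F$ is determined by the signs of finitely many polynomials $g_i$. By (S2), $F$ is covered by the images of finitely many Nash maps $\phi:(0,1)^l\to F$ such that each $g_i\circ\phi$ has a constant sign $\epsilon_i\in\{0,1,-1\}$.

Fix one $\phi$, and call its variable $\omega$. The components of $\phi$ and the Nash functions $\sqrt{|g_i\circ\phi|}$ generate a finite extension of the field $\mathbb R(\omega)$. Some real linear combination $\theta$ of these generators is a primitive element. Let $G_\phi(\omega,\vartheta)$ be an irreducible polynomial with $G_\phi(\omega,\theta(\omega))\equiv0$. A polynomial vanishes on the graph of $\theta$ if and only if it is divisible by $G_\phi$.

With suitable polynomials we can write

$$\phi=\frac{B^0(\omega,\theta)}{D(\omega)},\qquad\sqrt{|g_i\circ\phi|}=\frac{H_i(\omega,\theta)}{D(\omega)}.$$

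The identities $g_i(B^0/D)=\epsilon_i(H_i/D)^2$ hold on the graph of $\theta$ where $D\neq0$. Hence they hold at every zero of $G_\phi$ where $D\ne0$.

Let $\Delta_\phi$ and $B_\phi$ be obtained by multiplying $D$ and $B^0$ by $\partial_\vartheta G_\phi\prod_{\epsilon_i\ne0}H_i$. Then $G_\phi$ does not divide $\Delta_\phi$. At every real zero of $G_\phi$ with $\Delta_\phi\ne0$, we have $\nabla G_\phi\ne0$, and $g_i(B_\phi/\Delta_\phi)$ has the sign $\epsilon_i$. So $B_\phi/\Delta_\phi\in F$ there.

By adding constants to the primitive elements, we can make the polynomials $G_\phi$ pairwise non-proportional. Put

$$G:=\prod_\phi G_\phi,\qquad\Delta:=\sum_\phi\frac G{G_\phi}\Delta_\phi,\qquad B:=\sum_\phi\frac G{G_\phi}B_\phi .$$

At a point of $Y$ exactly one $G_\phi$ vanishes, and $\Delta_\phi\ne0$ for that $\phi$. Thus $\nabla G\ne0$ and $B/\Delta=B_\phi/\Delta_\phi\in F$. Finally, no $G_\phi$ divides $\Delta$. So $Y$ contains a dense subset of the graph of each $\theta$, and $B/\Delta=\phi(\omega)$ on that subset. ∎

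**THEOREM 4.2.** *Let $d\ge2$, and let $K\subset\mathbb R^n$ be a compact convex set containing $0$. The following are equivalent.*

(i) *$K$ is the envelope body of admissible data of dimension $d$.*

(ii) *$K$ is generated by a $(d-2)$-parameter family.*

(iii) *There are admissible polynomial data of dimension $d$ for the constraint $x(t)\ge0$ such that, for every $\xi$,*

$$S(\bar x+\varepsilon y_\xi)=\varepsilon^2h_K(\xi)^2+o(\varepsilon^2)\quad\text{as }\varepsilon\to+0.$$

PROOF. Theorem 2.1 shows that (iii) implies (i), and Theorem 3.1 shows that (i) implies (ii). Assume that $F$ is a family as in (ii). Then $K$ is semialgebraic by Carathéodory's theorem, and

$$\widehat K:=\{(\lambda z,\lambda^2)\ ;\ z\in K,\ \lambda\ge0\}$$

is closed and semialgebraic. For $(p,q)\in F$ we have $(p(\tau),q(\tau))\in\widehat K$ for all $\tau$; at zeros of $q$ this follows by continuity.

Apply Lemma 4.1 with $l=d-2$. Regard $B(\eta)$ as a pair of polynomials $(B_1(\eta,\tau),B_2(\eta,\tau))$ in $\tau$, and put

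$$P:=\Delta B_1,\qquad Q:=\Delta^3B_2 .$$

If $\eta\in Y$ corresponds to $(p,q)\in F$, then $(P,Q)=(\Delta^2p,\Delta^4q)$. If $\Delta(\eta)=0$, then $(P,Q)=(0,0)$. So the distance $g(\eta,\tau)$ from $(P,Q)$ to $\widehat K$ vanishes wherever $G(\eta)=0$. By (S3),

$$g(\eta,\tau)^\nu\le C|G(\eta)|(1+|\eta|^2+\tau^2)^m.\tag{4.1}$$

For $t=(r,t')\in\mathbb R\times\mathbb R^{d-1}$ with $r\ne0$, we substitute

$$\eta:=t'/r,\qquad\tau:=G(\eta)/r^{3\nu},\tag{4.2}$$

and put

$$\chi:=r^2(1+|\eta|^2+\tau^2)^{m+1},\qquad U:=Q+\chi+\chi^2.$$

Thus the position of $\eta$ along $Y$ selects a curve, and its small displacement from $Y$ selects a point on that curve.

By (4.1) and (4.2), $g\le C_1|r|\chi$ for some $C_1>0$. So there are $z\in K$ and $\lambda\ge0$ with

$$|P-\lambda z|\le C_1|r|\chi,\qquad|Q-\lambda^2|\le C_1|r|\chi .$$

For $0<|r|\le1/C_1$ this gives $U\ge\lambda^2+\chi^2>0$. In particular $\lambda z/\sqrt U\in K$, and

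$$\operatorname{dist}(P/\sqrt U,K)\le C_1|r|.\tag{4.3}$$

Both $P$ and $U$ are polynomials in $t$ and $1/r$. Choose a positive integer $s$ such that $r^{2s}P$ and $r^{4s}U$ are polynomials in $t$ divisible by $r$. Define

$$v:=r^{2s}P,\qquad u:=r^{4s}U+|t|^{4s+2}.$$

Then $u(0)=0$, $v(0)=0$, and $u\ge|t|^{4s+2}$ for $|r|\le1/C_1$. The quotient $\psi=v/\sqrt u$ vanishes for $r=0$, $t\neq0$. For $0<|r|\le 1/C_1$ it equals $P/\sqrt U$ times a number in $(0,1]$. Hence, by (4.3), $\psi$ is bounded near $0$ and $L\subset K$.

Now let $\eta_0\in Y$ correspond to $(p,q)\in F$, and let $q(\tau_0)>0$. Since $\nabla G(\eta_0)\ne0$, there are points $\eta(r)\to\eta_0$ with $G(\eta(r))=\tau_0r^{3\nu}$ as $r\to0$. Along $t=(r,r\eta(r))$ we have $\tau=\tau_0$, $\chi\to0$ and $|t|^{4s+2}/r^{4s}\to0$. Therefore

$$\psi(t)\to\frac{P(\eta_0,\tau_0)}{\sqrt{Q(\eta_0,\tau_0)}}=\frac{p(\tau_0)}{\sqrt{q(\tau_0)}}.$$

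These curves are dense in $F$ and $L$ is closed. Thus $\Sigma(F)\subset L\subset K$, and so $\operatorname{conv}(L\cup\{0\})=K$.

After rescaling $t$, the estimates hold on all of $T$. Taking $\bar x:=u$ and $y_i:=-2v_i$, we obtain (iii) from Theorem 2.1. ∎

For $d=2$, condition (ii) says that finitely many curves generate $K$. In general, let $d(K)$ denote the least dimension of admissible data with envelope body $K$.

**COROLLARY 4.3.** *A compact convex set $K\ni0$ is the envelope body of some admissible data if and only if it is semialgebraic. In that case, if its set of extreme points has dimension $e$, then*

$$e+1\le d(K)\le e+2 .$$

PROOF. By Theorem 2.1 an envelope body is semialgebraic. Its extreme points lie in $L\cup\{0\}$, so $e\le d-1$. Conversely, the constant curves $(z,1)$, with $z$ an extreme point of $K$, form an $e$-parameter family that generates $K$. ∎

## 5. Least dimension

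In this section $n\ge2$, and $N$ is a real form of degree $2k$ in $n$ variables. We assume that $N>0$ on $\mathbb R^n\setminus\{0\}$, that $\nabla N\ne0$ on $\mathbb C^n\setminus\{0\}$, and that

$$K_N:=\{z\in\mathbb R^n\ ;\ N(z)\le1\}$$

is convex. The main example is $N(z)=\sum z_i^{2k}$, for which $h_{K_N}$ is the $\ell^{2k/(2k-1)}$ norm.

The boundary of $K_N$ is smooth. It contains no segment, because $N$ cannot be constant on a line. Hence $e=n-1$, and $d(K_N)$ is $n$ or $n+1$.

The next lemma is the classical argument that a variety with a nonzero holomorphic volume form is not covered by rational curves, written in coordinates.

**LEMMA 5.1.** *Let $F$ be a semialgebraic set, of dimension at most $n-2$, of pairs $(p,q)\in\mathbb R[\tau]^n\times\mathbb R[\tau]$ of bounded degree with $N(p)=q^k$. If*

$$\{\lambda p(\tau)\ ;\ (p,q)\in F,\ \lambda,\tau\in\mathbb R\}\tag{5.1}$$

*has dimension $n$, then $2k\le n+1$.*

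PROOF. Discard the pairs with $p=0$. If $g$ is the monic greatest common divisor of the components of $p$, then $g^{2k}$ divides $q^k$, so $g^2$ divides $q$. Replacing $(p,q)$ by $(p/g,q/g^2)$ is a semialgebraic operation that does not shrink (5.1). So we may assume that $p(\tau)\ne0$ for all complex $\tau$.

By (S2) we may further assume that $F$ is the image of a Nash map of $b\in(0,1)^{n-2}$, and that $m:=\deg p$ is constant. Since $N$ is positive on the leading coefficient of $p$, we have $\deg q=2m$. By Sard's theorem,

$$J(\tau,b):=\det(p,\partial_\tau p,\partial_{b_1}p,\dots,\partial_{b_{n-2}}p)\tag{5.2}$$

does not vanish identically. Fix $b$ with $J(\cdot,b)\not\equiv0$. Then $m\ge1$. Replacing the first column by $p-\tau\,\partial_\tau p/m$, we see that $\deg J\le nm-2$.

For each derivative $\partial$ in (5.2), we have

$$p\cdot\nabla N(p)=2kq^k,\qquad\partial p\cdot\nabla N(p)=kq^{k-1}\partial q .$$

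By Cramer's rule, $q^{k-1}$ divides every component of $J\,\nabla N(p)$. The components of $\nabla N(p)$ have no common complex root, so $q^{k-1}$ divides $J$. Hence $2m(k-1)\le nm-2$, which gives $2k-2<n$. ∎

The following lower bound allows an arbitrary smooth $f$. It therefore cannot be evaded by moving part of the derivative into the Hessian term.

**THEOREM 5.2.** *Let $2k\ge n+2$. If admissible data of dimension $d$ satisfy $S''(\bar x;y_\xi)=h_{K_N}(\xi)^2$ for every $\xi\in\mathbb R^n$, then $d\ge n+1$.*

PROOF. Suppose $d\le n$, and let $K$ be the envelope body of the data. By Theorem 3.1, or by the finiteness of $L$ when $d=1$, some $(n-2)$-parameter family $F$ generates $K$.

Since $K_N$ is smooth and strictly convex, $z(\xi):=\frac12\nabla(h_{K_N}^2)(\xi)$ is a semialgebraic homeomorphism of $\mathbb R^n$. It is homogeneous of degree one and satisfies

$$N(z(\xi))=(\xi\cdot z(\xi))^k.\tag{5.3}$$

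By (2.2), $h_K^2$ is also differentiable, and

$$w(\xi):=\tfrac12\nabla(h_K^2)(\xi)=z(\xi)-A\xi .$$

In each of two cases we construct pairs $(\tilde p,\tilde q)$ that contradict Lemma 5.1.

*Case 1: $\dim w(\mathbb R^n)<n$.* On some open ball not containing $0$, the map $w$ is Nash and has constant rank less than $n$. The kernel of $Dw(\xi)$ cannot equal $\mathbb R\xi$ throughout this ball. Otherwise Euler's identity would give $w=0$ there, and the kernel would be $\mathbb R^n$. So on a smaller ball there is a Nash vector field $\zeta(\xi)\in\ker Dw(\xi)$ that is linearly independent of $\xi$.

The fibres of $w$ are convex, because $w$ is the gradient of a convex function. In the ball they are also manifolds with tangent spaces $\ker Dw$. Hence $w(\xi+\tau\zeta(\xi))=w(\xi)$ for small $\tau$, and by analyticity for as long as the argument stays in the ball.

Fix $\xi_0$ in the ball. Let $\xi$ run over a small $(n-2)$-dimensional affine disc through $\xi_0$, transversal to the span of $\xi_0$ and $\zeta(\xi_0)$. Put

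$$\tilde p(\tau):=w(\xi)+A(\xi+\tau\zeta(\xi)),\qquad\tilde q(\tau):=(\xi+\tau\zeta(\xi))\cdot\tilde p(\tau).$$

For small $\tau$ we have $\tilde p(\tau)=z(\xi+\tau\zeta(\xi))$. So (5.3) gives $N(\tilde p)=\tilde q^k$ identically in $\tau$. By transversality, the points $\lambda(\xi+\tau\zeta(\xi))$ with $\tau$ small cover an open set. Their images $\lambda\tilde p(\tau)$ under $z$ do so as well, contradicting Lemma 5.1.

*Case 2: $\dim w(\mathbb R^n)=n$.* Put $\Sigma:=\Sigma(F)$. If $w(\xi)\ne0$, then $w(\xi)=h_K(\xi)z_0$, where $z_0$ is the unique maximizer of $\xi\cdot z$ over $K$. This point is a nonzero extreme point of $K$, so it lies in $\overline\Sigma$. By (S1), $\dim(\overline\Sigma\setminus\Sigma)\le n-2$. Hence the nonzero values $w(\xi)$ with $z_0\in\Sigma$ still form a set of dimension $n$.

For such $\xi$, write $z_0=p(\tau)/\sqrt{q(\tau)}$ with $(p,q)\in F$, and put $\lambda:=h_K(\xi)/\sqrt{q(\tau)}$. Then

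$$\lambda>0,\qquad w(\xi)=\lambda p(\tau),\qquad2\lambda\,\xi\cdot p(\tau)-\lambda^2q(\tau)=h_K(\xi)^2.\tag{5.4}$$

Cover $F$ by finitely many Nash maps of $b\in(0,1)^{n-2}$, and define $J$ by (5.2) for each of them. Let $Z$ be the corresponding set of $(\xi,\lambda,\tau,b)$ satisfying (5.4) and $J\ne0$. By Sard's theorem, for one of these maps the values $w(\xi)=\lambda p$ on $Z$ form a set of dimension $n$. The projections of this $Z$ to $\xi$ and to $(\lambda,\tau,b)$ therefore both have dimension $n$.

All traces lie in $K$, so $2\lambda\,\xi\cdot p-\lambda^2q\le h_K(\xi)^2$ for all $\lambda>0$, $\tau$ and $b$. Equality holds on $Z$. Differentiating in $\lambda$, $\tau$ and $b$, we get on $Z$

$$\xi\cdot p=\lambda q,\qquad\xi\cdot\partial p=\tfrac12\lambda\,\partial q .$$

By Cramer's rule, $\xi=(\lambda/J)\,\Xi(\tau,b)$ on $Z$, where $\Xi$ is polynomial in $\tau$ with Nash coefficients. Put

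$$\tilde p:=Jp+A\Xi,\qquad\tilde q:=\Xi\cdot\tilde p .$$

On $Z$ we have $z(\xi)=(\lambda/J)\tilde p$ and $\xi\cdot z(\xi)=(\lambda/J)^2\tilde q$. By (5.3), $N(\tilde p)=\tilde q^k$ on an open set of $(\tau,b)$, and hence identically. Since $z$ is injective, the multiples of the values of $\tilde p$ form a set of dimension $n$. This again contradicts Lemma 5.1. ∎

The degree condition in Theorem 5.2 is sharp. To prove this we use three known results about a smooth, geometrically irreducible, projective variety $W$ over $\mathbb R$ with tangent bundle $\Theta$.

**(R1)** If the anticanonical bundle is ample, then $W_{\mathbb C}$ is rationally connected; see Campana (1992) and Kollár, Miyaoka and Mori (1992).

**(R2)** If $W_{\mathbb C}$ is rationally connected, then each point of $W(\mathbb R)$ equals $\phi(0)$ for some real morphism $\phi:\mathbb P^1\to W$ with $\phi^*\Theta$ ample; see Kollár (1999), Theorem 1.4.

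**(R3)** If $H^1(\mathbb P^1,\phi^*\Theta)=0$, then $\operatorname{Hom}(\mathbb P^1,W)$ is smooth at $\phi$, with tangent space $H^0(\mathbb P^1,\phi^*\Theta)$; see Kollár (1996), Theorem II.1.7.

**THEOREM 5.3.** *For every form $N$ as above,*

$$d(K_N)=\begin{cases}n&\text{if }2k\le n+1,\\ n+1&\text{if }2k\ge n+2.\end{cases}$$

*In both cases the minimum is attained by a one-sided constraint with polynomial data.*

PROOF. By Theorem 4.2, Corollary 4.3 and Theorem 5.2, it remains to generate $K_N$ by an $(n-2)$-parameter family when $2k\le n+1$.

Let $W$ be the hypersurface $\sigma^k=N(z)$ in the weighted projective space $\mathbb P(1,\dots,1,2)$, where $\sigma$ has weight $2$. It is the cyclic $k$-fold cover of $\mathbb P^{n-1}$ branched along the smooth hypersurface $N=0$. So it is smooth and geometrically irreducible, and its canonical bundle is the pull-back of $\mathcal O(2k-n-2)$. Since $2k\le n+1$, (R1) and (R2) apply.

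The set $W_+$ of real points with $\sigma>0$ is compact, and it is open in $W(\mathbb R)$. The map $z\mapsto[z:1]$ identifies $\partial K_N/\{\pm1\}$ with $W_+$.

Fix a point of $W_+$ and take $\phi$ as in (R2). Ampleness means $\phi^*\Theta\cong\bigoplus\mathcal O(a_i)$ with all $a_i\ge1$. Hence $H^1$ vanishes, and global sections have arbitrary $1$-jets at $0$. By (R3), the real morphisms near $\phi$ form a Nash manifold on which taking the $1$-jet at $0$ is a submersion. After a small change of $\phi$ that keeps $\phi(0)$, we may therefore assume $\phi'(0)\ne0$.

Choose a small $(n-2)$-dimensional Nash submanifold $\mathcal B\ni\phi$ whose values at $0$ form a hypersurface of $W_+$ transversal to $\phi'(0)$. By the inverse function theorem, the images of $\mathbb R$ under the members of $\mathcal B$ cover a neighbourhood of $\phi(0)$. By compactness, finitely many such families cover $W_+$.

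Each morphism in these families has the form $\tau\mapsto[p(\tau):q(\tau)]$, where $p$ has coprime real components, $N(p)=q^k$, and $q>0$ on $\mathbb R$. The degrees are bounded. With the normalization $\|p\|=1$, there are exactly two such representatives, $(\pm p,q)$. All these pairs together form an $(n-2)$-parameter family $F$ with $\Sigma(F)=\partial K_N$. ∎

**EXAMPLE 5.4.** In $n+1$ variables $t=(r,t')$, the body $K_N$ has an explicit realization. Take $a=0$ and

$$\bar x=r^{4k+2}+\big(N(t')-r^{2k}\big)^2,\qquad y_i=-2r^{2k}t'_i .$$

The polynomial $\bar x$ vanishes only at $0$, so (A1) holds. We have $\psi=0$ for $r=0$, and otherwise, with $\eta=t'/r$,

$$\psi=\frac{r\,\eta}{\sqrt{r^2+(N(\eta)-1)^2}}.$$

As $r\to0$, this tends to $0$ if $\eta$ stays away from $\partial K_N$. If $\eta\to\eta_0\in\partial K_N$, its limit points lie in $[-\eta_0,\eta_0]$, and $\psi=\eta_0$ when $\eta=\eta_0$ and $r>0$. So the envelope body is $K_N$. The choice $N=z_1^4+z_2^4$ gives (1.3), and Theorem 5.2 shows that admissible data need three variables for it.

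Finally, we note that the lower bound needs both the finite order and the isolation of the contact. Theorem 2.2 produces every shape in one variable at an isolated contact of infinite order. For a non-isolated contact, take a ball in $\mathbb R^n$ containing $K_N$ in its interior, and put

$$a=0,\qquad\bar x=(N(t)-1)^2,\qquad y_i=-2(N(t)-1)t_i.$$

Maximizing near $\partial K_N$ gives $S(\bar x+\varepsilon y_\xi)=\varepsilon^2h_{K_N}(\xi)^2+o(\varepsilon^2)$. Thus $n$ variables suffice in every degree when the contact set itself may carry the shape of $K_N$.
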